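\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PA}{\widetilde{PA}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{A regularity threshold for weak causal invariance\\ with a multivariate Gaussian target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In additive models with hidden confounders, the observed parents of a target are weakly invariant: subtracting a fixed function of them from the target leaves an error with the same law in all environments. We ask which other sets of predictors have this property when the error must be Gaussian and the function must be regular, but need not be linear. Consider $k$ Gaussian environments and a set of $d$ predictors, and let $r$ count the directions of the target in which its regression on the set changes. If each environment has the heaviest tail along some direction of these predictors, the set is exactly weakly invariant, whatever its position in the graph. The error can be taken Gaussian, and the function locally H\"older of any order below $d/r$, or smooth if $d>2r$. The exponent $d/r$ is sharp when $r>kd$ and in several other cases. By contrast, if one environment inflates the noise of every predictor, continuity alone identifies the parents.
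\end{abstract}

\section{Introduction}

Invariant causal prediction looks for the parents of a target $Y$ among the sets of predictors $X_S$ such that the law of $Y$ given $X_S$ is stable across environments \citep{peters}. Hidden confounders can destroy this stability. What remains is weak invariance: in the structural equation $Y=f(X_{PA})+\varepsilon_Y$, the function $f$ and the law of $\varepsilon_Y$ do not change, although $\varepsilon_Y$ may depend on $X_{PA}$.

\citet{borriero} show that weak invariance survives marginalization over latent transition and source nodes, for a multivariate target and a general $f$. Their converse, on which the search for parents rests, is stated for a linear $f$ and a Gaussian error. Weak invariance also says that the environment is an instrument independent of the error. In that form, and for a scalar target, \citet{dunker}, \citet{centorrino} and \citet{loh} study when the true $f$ is locally or globally unique. Without additivity, \citet{gunsilius} proves the conjecture of \citet{pearl} that an instrument for a continuous treatment has no testable implications. His construction is discontinuous, and he shows that H\"older conditions bring back some testable implications.

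It is therefore natural to hope that a Gaussian error and a regular $f$ are enough to exclude false parent sets, with no need for linearity. A multivariate target should help, because the whole joint law of the error has to be matched. How much regularity is needed, and how does the answer depend on the target?

We answer this question for Gaussian environments in which each environment is the most dispersed along some direction of $X_S$. The critical H\"older exponent is the ratio of $|S|$ to the number of directions in which the regression of $Y$ on $X_S$ changes. Below it, $S$ is always weakly invariant with an exactly Gaussian error (Theorem \ref{thm:exist}). Above it, under any one of four explicit conditions, this is impossible (Theorem \ref{thm:rigid} and Corollary \ref{cor:sharp}). We then express the exponent through the generating graph, and show that environments which only add noise behave in the opposite way.

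The construction draws on several known ideas. Measurable maps that transport finitely many measures at once go back to \citet{dww}; see also \citet{wang}. Here the map must be regular, and it is shifted by a different linear function in each environment. We correct errors successively by rapid oscillations, in the spirit of \citet{nash}. Densities are controlled by the local nondeterminism method of \citet{berman} and \citet{pitt} and, in the smooth case, by the Fourier argument for random projections \citep{kaufman,peres}. The ratio of dimensions is the familiar critical exponent for space-filling maps \citep{shchepin}. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Weak invariance with latent variables}

Let $X\in\R^p$ be the predictors, $Y\in\R^m$ the target and $e=1,\dots,k$ the environments, with $k\ge2$. Fix a nonempty set $S$ of predictors and put $d=|S|$.

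\begin{definition}
A Borel function $f:\R^d\to\R^m$ is an \emph{invariant mechanism} for $S$ if $Y-f(X_S)$ has the same law in all environments. It has a \emph{Gaussian error} if this law is Gaussian.
\end{definition}

H\"older conditions are always meant locally, that is, on every compact set. For $\alpha>1$, a function is $\alpha$-H\"older if it is differentiable and its first derivatives are $(\alpha-1)$-H\"older.

Our main example is the \emph{linear latent model}. This is a linear structural causal model on a directed acyclic graph (DAG) over $X$, $Y$ and latent variables $H$, with independent centered Gaussian noises $\delta_i$ of positive variance. The environments share the coefficients and differ only in the noise variances of a set $I$ of predictors. Substituting the equations of the latent and target nodes gives
\begin{equation}\label{eq:linear}
Y=B^TX+\varepsilon_Y,
\end{equation}
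where $\varepsilon_Y$ involves only the noises of those nodes. The nonzero rows of $B$ form the augmented parent set $\PA$. Every $S\supseteq\PA$ has a linear invariant mechanism with a Gaussian error.

\subsection{Gaussian environments}

Throughout, $(X_S,Y)\sim N(0,\Psi_e)$ in environment $e$, with $\Psi_e$ positive definite. No causal structure is assumed unless stated. We write
\[
X_S\sim N(0,V_e),\qquad Y=L_eX_S+\zeta_e,\qquad \zeta_e\sim N(0,\Sigma_e)\text{ independent of }X_S,
\]
and denote the law and density of $X_S$ by $P_e$ and $p_e$. The $\Sigma_e$ are the residual covariance matrices that \citet{borriero} compare with Box's M test.

\begin{definition}
Let $\U\subseteq\R^m$ be the span of the columns of the matrices $L_e-L_1$ and $\Sigma_e-\Sigma_1$, for $e=2,\dots,k$. The \emph{defect} of $S$ is $r=\dim\U$.
\end{definition}

Thus $r\le m$, and $r=0$ exactly when the law of $Y$ given $X_S$ is invariant.

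\begin{definition}
The environments \emph{cross} on $S$ if for every $e$ there is $v\in\R^d$ such that $v^TV_e^{-1}v<v^TV_{e'}^{-1}v$ for all $e'\neq e$.
\end{definition}

Crossing is an open condition and does not involve the target. Two environments cross if and only if $V_2-V_1$ is indefinite, as happens when one variance rises and another falls. Any number of environments can cross on two predictors: take distinct rotations of one non-spherical covariance matrix.

\section{Weak invariance with crossing environments}\label{sec:cross}

\subsection{Existence of invariant mechanisms}

The next theorem is our main result. It applies equally to parents, to descendants of the target and to variables unrelated to it. Let $\Pi$ be the orthogonal projection onto $\U$.

\begin{theorem}\label{thm:exist}
Suppose that the environments cross on $S$, that $r\ge1$ and that $0<\alpha<d/r$. For every sufficiently large $R$ there is an $\alpha$-H\"older function $f$ such that
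\[
Y-f(X_S)\sim N(0,\Sigma_1+R\,\Pi)\quad\text{in every environment.}
\]
If $d>2r$, then $f$ can be taken infinitely differentiable.
\end{theorem}

The equality in law is exact, and the regularity does not depend on $k$. For a scalar target, any three predictors on which the environments cross have a smooth invariant mechanism with a Gaussian error. Different values of $R$ give different mechanisms, so uniqueness fails even when $S$ is the true parent set.

\subsection{The regularity threshold}

We now give necessary conditions, which do not require crossing. Part (i) shows what remains of the hypothesis $\Sigma_1=\dots=\Sigma_k$ under weak invariance.

\begin{theorem}\label{thm:rigid}
Let $S$ have an $\alpha$-H\"older invariant mechanism, with $0<\alpha\le1$.
\begin{itemize}
\item[(i)] Whatever the law of the error, each matrix $\Sigma_e-\Sigma_{e'}$ has at most $d/\alpha$ positive eigenvalues.
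\item[(ii)] If the error is Gaussian, then $r\le\max(kd,\,d/\alpha)$.
\item[(iii)] If the error is Gaussian, then $r\le d/\alpha$ when $L_1=\dots=L_k$. The same holds when $k>m$ and $(\Psi_1,\dots,\Psi_k)$ lies outside a fixed Lebesgue null set.
\end{itemize}
\end{theorem}

Combining the two theorems gives the threshold.

\begin{corollary}\label{cor:sharp}
Suppose that the environments cross on $S$, that $d<r$, and that one of the following holds:
\begin{itemize}
\item[(a)] $r>kd$;
\item[(b)] $L_1=\dots=L_k$;
\item[(c)] $k>m$ and the covariance matrices avoid the null set of Theorem \ref{thm:rigid};
\item[(d)] some $\Sigma_e-\Sigma_{e'}$ has $r$ positive eigenvalues.
\end{itemize}
Then $S$ has an $\alpha$-H\"older invariant mechanism with a Gaussian error for every $\alpha<d/r$, and for no $\alpha>d/r$. Under (d), no other error law is possible for $\alpha>d/r$ either.
\end{corollary}

The bound in (a) cannot be lowered. Let $m=kd$ and $Y=H+\delta_Y$, where $H$ is standard Gaussian and consists of $k$ blocks of length $d$. In environment $e$, let $X_S$ be block $e$ plus independent Gaussian noise. Then $r=kd$, and yet $f=0$ is invariant. For $d\ge2$ the noises can be chosen so that the environments cross.

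In the linear latent model the defect is a graphical quantity. A trek from $a$ to $b$ is a pair of directed paths, possibly trivial, from a common node to $a$ and to $b$. A pair of node sets $(C_1,C_2)$ \emph{t-separates} two sets of nodes if, for every trek from the first set to the second, the first path meets $C_1$ or the second meets $C_2$. Add to the generating DAG a new node $i^*$ and an edge $i^*\to i$ for each $i\in I$, and let $I^*$ be the set of new nodes.

\begin{proposition}\label{prop:graph}
For almost all parameters of the linear latent model,
\[
r=\min\{|C_1|+|C_2|:\ (C_1,C_2)\text{ t-separates }Y\cup S\text{ from }I^*\cup S\}-d.
\]
\end{proposition}

\section{Weak invariance with ordered environments}\label{sec:order}

Crossing cannot be dropped from Theorem \ref{thm:exist}. Suppose that $V_2-V_1$ is positive definite. Partition $\Delta=\Psi_2-\Psi_1$ according to $(X_S,Y)$, and put $K=\Delta_{YY}-\Delta_{YS}\Delta_{SS}^{-1}\Delta_{SY}$.

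\begin{proposition}\label{prop:order}
If $V_2-V_1$ is positive definite and $S$ has a continuous invariant mechanism, then $K$ is negative semidefinite. In particular, suppose that in the linear latent model every predictor has a larger noise variance in environment 2 than in environment 1. Then $S$ has a continuous invariant mechanism if and only if $S\supseteq\PA$.
\end{proposition}

For linear candidates, identification under such added noise is known from causal Dantzig \citep{dantzig}. Proposition \ref{prop:order} allows every continuous candidate and every error law.

\section{Illustration on a graph with latent transition nodes}

Let $1\le q\le m$ and $d\ge2$. Consider the linear latent model, with generic coefficients, on the DAG
\[
(X_1,\dots,X_m)\to(H_1,\dots,H_q)\to(Y_1,\dots,Y_m),\qquad X_1\leftarrow H_0\to Y_1,
\]
with all edges between consecutive groups. Add a set $S$ of $d$ isolated predictors. The induced mixed graph over the observed variables is the same for all $q$. There are two environments. The second lowers the noise variance of one member of $S$ and raises that of every other predictor.

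The environments cross on $S$. Also $L_1=L_2=0$, and $\Sigma_2-\Sigma_1$ is positive semidefinite of rank $q$, so $r=q$. A linear mechanism $x\mapsto Fx$ would require $\Sigma_2-\Sigma_1=F(V_1-V_2)F^T$. The right side has at most one positive eigenvalue, so no linear mechanism is invariant when $q\ge2$.

Nevertheless, for $q=2$ and $d=5$ the isolated predictors have a smooth invariant mechanism with a Gaussian error. For $q=3$ and $d=2$ they have one of every H\"older order below $2/3$, and no invariant mechanism of order above $2/3$. The threshold thus depends on the number of latent transition nodes, which the mixed graph does not record. If the one lowered variance is raised instead, only supersets of $\{X_1,\dots,X_m\}$ have continuous invariant mechanisms.

\section{Conclusion}

With crossing environments, a Gaussian error and a continuous mechanism do not distinguish parents from other variables. H\"older regularity of order $\alpha$ can exclude a set only if its defect is at least $|S|/\alpha$. For orders up to Lipschitz, the target must therefore have at least as many components as the set has members.

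Some cases remain open. We do not settle the endpoint $\alpha=d/r$, the best regularity when $r\le d\le2r$, or the range $d<r\le kd$ outside conditions (b)--(d). For environments that do not cross we give only necessary conditions. Finally, our mechanisms have large error variances, so the results do not rule out procedures that also penalize the size of the error.

\appendix
\section*{Appendix}
\section{Proofs of the results in Sections \ref{sec:cross} and \ref{sec:order}}

We write $\B(t)$ for the closed ball of radius $t$ about the origin, and $C$ for constants that may change from line to line. Fix a smooth, compactly supported probability density $\kappa$ on $\R^r$, and put $\kappa_j(t)=2^{jr}\kappa(2^jt)$.

\subsection*{Two auxiliary lemmas}

The first lemma is the only place where the bound on $\alpha$ in Theorem \ref{thm:exist} is used. We write $\alpha=\infty$ for the infinitely differentiable case.

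\begin{lemma}\label{lem:field}
Let $0<\alpha<d/r$, or let $\alpha=\infty$ and $d>2r$. There is a random function $\xi:\R^d\to\R^r$, whose realizations are $\alpha$-H\"older and satisfy $|\xi(x)|\le1+|x|$, with the following property. Fix $\sigma,T>0$, a bounded Borel set $A$ and an environment $e$. For every nonrandom Borel function $h:A\to\B(T)$, the image $\mu$ of $P_e|_A$ under $h+\sigma\xi$ almost surely has a continuous density $\ell_h$, and
\[
\lim_{j\to\infty}\ \sup_h\ \E\|\ell_h-\ell_h*\kappa_j\|_\infty=0.
\]
\end{lemma}

\begin{proof}
No constant below depends on $h$.

\emph{The smooth case.} Let $\xi(x)=Zx$, where the random matrix $Z$ has a smooth density supported in the unit ball. Its characteristic function decreases rapidly, so
\[
\E|\hat\mu(\omega)|^2\le C\int_A\int_A(1+|\omega||x-y|)^{-d-1}\,dx\,dy\le C(1+|\omega|)^{-d}.
\]
Hence $\E|\hat\mu(\omega)|\le C(1+|\omega|)^{-d/2}$, which is integrable on $\R^r$. Both claims follow by Fourier inversion and dominated convergence.

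\emph{The H\"older case.} Choose $\nu\in(\alpha,d/r)$ and a smooth, compactly supported $\chi:\R^d\to[0,1]$ equal to one on $[0,1]^d$. Let $Z_{j,z}\in\R^r$ be independent, with a common smooth density supported in a small ball, and set
\[
\xi(x)=\sum_{j\ge0}2^{-j\nu}\sum_{z\in\mathbb Z^d}\chi(2^jx-z)Z_{j,z}.
\]
The $j$th term has $\alpha$-H\"older norm $O(2^{-j(\nu-\alpha)})$. Thus $\xi$ is $\alpha$-H\"older, and $|\xi|\le1$ if the ball is small enough.

Choose conjugate exponents $u,u'\in(1,\infty)$ with $\nu ru<d$, then $\gamma\in(0,1)$ with $2\nu\gamma u'<d$, and then an even integer $N>r/\gamma$. Let $\varphi$ be the modulus of the characteristic function of $\sigma Z_{0,0}$. It decreases rapidly and is at most one. For distinct $x_1,\dots,x_N$, the characteristic function of $(\sigma\xi(x_i))_{i\le N}$ has modulus
\[
\Phi(\omega_1,\dots,\omega_N)=\prod_{j,z}\varphi\Big(2^{-j\nu}\sum_i\chi(2^jx_i-z)\omega_i\Big).
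\]
Put $s_i=\min\{1,|x_i-x_l|:l\ne i\}$ and $\tilde s_i=\min\{1,|x_i-x_l|:l<i\}$.

For each $i$, some bump $\chi(2^j\cdot-z)$ with $2^{-j}\ge s_i/C$ equals one at $x_i$ and zero at the other points. Keeping only these $N$ distinct factors gives
\[
\Phi^{1/2}\prod_i|\omega_i|^\gamma\le C\prod_is_i^{-\nu\gamma}.
\]
Likewise, some bump with $2^{-j}\ge\tilde s_i/C$ equals one at $x_i$ and zero at $x_1,\dots,x_{i-1}$. These $N$ bumps are also distinct, and the arguments of their factors depend on $(\omega_1,\dots,\omega_N)$ through a triangular linear map. A change of variables gives $\int\Phi^{1/2}d\omega\le C\prod_i\tilde s_i^{-\nu r}$. Therefore
\begin{equation}\label{eq:lnd}
\int\Phi\prod_i|\omega_i|^\gamma\,d\omega\le C\prod_i\tilde s_i^{-\nu r}s_i^{-\nu\gamma}.
\end{equation}

The right side is integrable over $A^N$. By H\"older's inequality it suffices to treat $\prod_i\tilde s_i^{-\nu ru}$ and $\prod_is_i^{-\nu\gamma u'}$. For the first, integrate over $x_N,\dots,x_1$ in turn and use $\nu ru<d$. The second is at most $\sum_\iota\prod_iW(x_i,x_{\iota(i)})$, where $W(x,y)=\min(1,|x-y|)^{-\nu\gamma u'}$ and $\iota$ runs over the self-maps of $\{1,\dots,N\}$ without fixed points. Note that $\sup_y\int_AW(x,y)^2dx<\infty$. Integrating out, one at a time, the variables that occur in a single factor leaves disjoint cycles. In each cycle, one variable can be integrated out by the Cauchy--Schwarz inequality. This leaves a path, which is treated as before.

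Now let $\psi$ be smooth and compactly supported with integral zero, and put $\psi_j(t)=2^{jr}\psi(2^jt)$. Then $|\hat\psi_j(\omega)|\le C|2^{-j}\omega|^\gamma$. Write $(\mu*\psi_j)(t)^N$ as an integral over $A^N$ and apply Fourier inversion to each factor. The function $h$ contributes only factors of modulus one, so \eqref{eq:lnd} gives
\[
\E\,(\mu*\psi_j)(t)^N\le C2^{-j\gamma N}\quad\text{for all }t.
\]
Apply this to $\psi=\kappa_1-\kappa_0$ and to its partial derivatives. The functions $F_j=\mu*(\kappa_{j+1}-\kappa_j)$ are supported in a fixed ball. Since $N>r$, the rescaled Sobolev inequality yields
\[
\E\|F_j\|_\infty\le C2^{jr/N}\,\E\big(\|F_j\|_N+2^{-j}\|\nabla F_j\|_N\big)\le C2^{-j(\gamma-r/N)}.
\]
This is summable. Hence $\mu*\kappa_j$ almost surely converges uniformly, its limit is a continuous density of $\mu$, and the uniform estimate follows.
\end{proof}

Given $\sigma>0$ and $r\times d$ matrices $M_1,\dots,M_k$, put $\xi_e(x)=\sigma\{\xi(x)+M_ex\}$.

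\begin{lemma}\label{lem:approx}
Fix $\sigma$, the matrices $M_e$ and a bounded open set $A$. Almost every realization of $\xi$ has the following property. Let $\beta$ be a continuous probability density supported in some ball $\B(T)$, let $h:\bar A\to\R^r$ be continuous, and let $\epsilon>0$. Then there is a smooth $\phi$, compactly supported in $A$, with $|\phi|\le T+\|h\|_\infty+\epsilon$, such that for every $e$ the image of $P_e|_A$ under $\phi+\xi_e$ has a continuous density uniformly within $\epsilon$ of
\begin{equation}\label{eq:ideal}
t\mapsto\int_A\beta\{t-h(x)-\xi_e(x)\}\,p_e(x)\,dx.
\end{equation}
\end{lemma}

The null set does not depend on $(\beta,h)$, so these may be chosen after $\xi$.

\begin{proof}
The function \eqref{eq:ideal} depends continuously on $(\beta,h)$ in the uniform norms. It therefore suffices to treat rational $T$ and a countable dense set of pairs for each $T$, and hence one nonrandom pair.

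Let $w:\R^d\to\B(T)$ be Borel and $\mathbb Z^d$-periodic, with law $\beta$ under the uniform distribution on the unit cube. Choose nonrandom smooth $\phi_n$, compactly supported in $A$, such that $|\phi_n|\le T+\|h\|_\infty$ and $\int_A|\phi_n(x)-h(x)-w(nx)|\,dx\to0$.

Fix $e$ and call \eqref{eq:ideal} $\ell$. By Lemma \ref{lem:field}, the image of $P_e|_A$ under $\phi_n+\xi_e$ almost surely has a continuous density $\ell_n$. Since $h$, $\xi_e$ and $p_e$ are uniformly continuous on $A$, averaging over periods shows that $\ell_n\,dt\to\ell\,dt$ weakly. The supports lie in a fixed ball, so $\|(\ell_n-\ell)*\kappa_j\|_\infty\to0$ for each $j$. Moreover,
\[
\|\ell_n-\ell\|_\infty\le\|\ell_n-\ell_n*\kappa_j\|_\infty+\|(\ell_n-\ell)*\kappa_j\|_\infty+\|\beta*\kappa_j-\beta\|_\infty.
\]
Letting $n\to\infty$ and then $j\to\infty$, Lemma \ref{lem:field} shows that $\|\ell_n-\ell\|_\infty\to0$ in probability. A subsequence converges almost surely for all $e$.
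\end{proof}

\subsection*{Proof of Theorem \ref{thm:exist}}

\begin{proof}
Choose orthonormal coordinates in which $\U=\R^r\times\{0\}$. Then $(L_e-L_1)x=(M_ex,0)$ and $\Sigma_e-\Sigma_1=\operatorname{diag}(D_e,0)$ for some matrices $M_e$ and $D_e$. Put $\sigma=R^{-1/2}$, and let $\rho_e$ be the density of $N(0,I_r-\sigma^2D_e)$. We shall find a realization of $\xi$ and a smooth $\phi:\R^d\to\R^r$ such that
\begin{equation}\label{eq:goal}
\phi+\xi_e\ \text{ maps }P_e\text{ to the law with density }\rho_e,\qquad e=1,\dots,k.
\end{equation}
This suffices. The function $f(x)=L_1x-(\xi(x)+\phi(x)/\sigma,\,0)$ is as regular as $\xi$. In environment $e$,
\[
Y-f(X_S)=\big(\{\phi(X_S)+\xi_e(X_S)\}/\sigma,\,0\big)+\zeta_e,
\]
which is centered Gaussian with covariance $\operatorname{diag}(RI_r-D_e,0)+\Sigma_e=\Sigma_1+R\Pi$.

We cut each $\rho_e$ into horizontal layers and $\R^d$ into bounded shells. Each shell will supply one layer and correct the error left by the previous shell.

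\emph{Step 1: regions dominated by one environment.} By crossing, there are $c_0>0$ and disjoint open circular cones $\mathcal K_1,\dots,\mathcal K_k$ such that $p_{e'}(x)\le\exp(-c_0|x|^2)p_e(x)$ for $e'\ne e$ and all large $x\in\mathcal K_e$. For small $\tau>0$, let $O_e(\tau)=\mathcal K_e\cap\{|x|>s\}$, with $s$ chosen so that $P_e\{O_e(\tau)\}=\tau$. Then $s\to\infty$ as $\tau\to0$, and $\tau\ge\exp(-Cs^2)$. Hence there is $c\in(0,1)$ such that, for all small $\tau$,
\begin{equation}\label{eq:pure}
P_{e'}\{O_e(\tau)\}\le\tau^{1+c},\qquad e'\ne e.
\end{equation}

\emph{Step 2: layers.} Fix $b<1<a$ with $a^2<b(1+c)$. For $t_0\ge1$ and $n\ge0$, put
\[
t_n=t_0a^{n/2},\qquad\lambda_n=\exp(-t_n^2/2),\qquad\epsilon_n=\lambda_n^{b(1+c)}.
\]
We take $t_0$ large first and $\sigma$ small afterwards. Constants $C$ do not depend on $n$, $t_0$, $\sigma$ or $\xi$. Since $\lambda_{n+1}=\lambda_n^a$,
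\begin{equation}\label{eq:gain}
\sup_n\ \epsilon_n/\lambda_{n+2}\to0\quad\text{as }t_0\to\infty.
\end{equation}
Define $\pi_{0,e}=(\rho_e-\lambda_0)_+$ and, for $n\ge0$,
\[
\pi_{n+1,e}=\min(\rho_e,\lambda_n)-\min(\rho_e,\lambda_{n+1}),\qquad\tau_{n,e}=\int\min(\rho_e,\lambda_n).
\]
Thus $\sum_n\pi_{n,e}=\rho_e$. For small $\sigma$, the eigenvalues of $I_r-\sigma^2D_e$ lie in $[a^{-1/6},a^{1/6}]$, so that
\[
C^{-1}\exp(-a^{1/6}|t|^2/2)\le\rho_e(t)\le\exp(-a^{-1/6}|t|^2/2).
\]
For large $t_0$ it follows that, for all $n$ and $e$,
\begin{gather}
\pi_{n,e}=0\ \text{ outside }\B(a^{1/6}t_n),\qquad\pi_{n+1,e}\ge\lambda_{n+1}\ \text{ on }\B(a^{1/3}t_n),\label{eq:support}\\
\tau_{n,e}\le\lambda_n^b,\qquad\int\pi_{n+1,e}\ge\lambda_n/C.\label{eq:mass}
\end{gather}
Indeed, $\lambda_n\ge2\lambda_{n+1}$, and on $\B(a^{1/3}t_n)$ we have $\rho_e\ge C^{-1}\lambda_n^{a^{5/6}}\ge2\lambda_{n+1}$. For \eqref{eq:mass}, use $\min(\rho_e,\lambda_n)\le\lambda_n^{b'}\rho_e^{1-b'}$ with $b<b'<1$, and note that $\pi_{n+1,e}\ge\lambda_n/2$ on $\B(1)$.

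\emph{Step 3: shells.} Choose $\Lambda$ such that $P_e(|x|>\Lambda t)\le\exp(-t^2)$ for all $t\ge1$ and all $e$. The sets
\[
U_n=\{|x|>\Lambda t_n\}\cup\bigcup_eO_e(\tau_{n,e})
\]
decrease and eventually avoid every compact set. By \eqref{eq:pure}, \eqref{eq:mass} and $\lambda_n^2\le\epsilon_n$,
\begin{equation}\label{eq:excess}
0\le P_e(U_n)-\tau_{n,e}=P_e\{U_n\setminus O_e(\tau_{n,e})\}\le k\epsilon_n.
\end{equation}
Let $A_0=\R^d\setminus U_0$ and $A_n=U_{n-1}\setminus U_n$ for $n\ge1$, so that $A_n\subseteq\B(\Lambda t_n)$. For $n\ge1$, split $A_n$ into the cells $A_{n,e}=A_n\cap\mathcal K_e$, $e\ge2$, and the remaining cell $A_{n,1}$. The set $A_n\setminus A_{n,e}$ lies in $U_{n-1}$ and avoids $\mathcal K_e$. Hence
\begin{equation}\label{eq:leak}
P_e(A_n\setminus A_{n,e})\le k\epsilon_{n-1}.
\end{equation}
The boundaries of $A_0$ and of the cells are Lebesgue null, and we replace these sets by their interiors.

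Take $\sigma$ so small that $|\xi_e|\le(a^{1/3}-a^{1/6})t_n/3$ on $\B(\Lambda t_n)$ for all $n$, all $e$ and all realizations. Let $\beta_0=\pi_{0,1}/\int\pi_{0,1}$, which does not depend on $\sigma$ because $D_1=0$. As $\sigma\to0$, the function \eqref{eq:ideal} with $A=A_0$, $\beta=\beta_0$ and $h=0$ differs from $P_e(A_0)\beta_0$ by $o(1)$, uniformly in $t$ and $\xi$. Also $\pi_{0,e}=(1-\tau_{0,e})\beta_0+o(1)$ uniformly. By \eqref{eq:excess}, that function is therefore within $C\epsilon_0$ of $\pi_{0,e}$ for small $\sigma$.

Fix any such $\sigma$. The cells do not depend on $\xi$, so we may fix a realization for which Lemma \ref{lem:approx} holds on $A_0$ and on every cell.

\emph{Step 4: induction.} We construct smooth $\phi_n$, compactly supported in $A_n$, with the following property. For each $e$, the image of $P_e|_{A_n}$ under $\phi_n+\xi_e$ has a continuous density $\ell_{n,e}$ supported in $\B(a^{1/3}t_n)$, and
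\begin{equation}\label{eq:debt}
\eta_{n,e}=\sum_{j\le n}(\pi_{j,e}-\ell_{j,e})\quad\text{satisfies}\quad\|\eta_{n,e}\|_\infty\le\lambda_{n+1}.
\end{equation}
At stage $n$ we apply Lemma \ref{lem:approx} with $T=a^{1/6}t_n$, with $h=0$ or $h=-\xi_e$, and with $\epsilon$ sufficiently small. The support condition then follows from the choice of $\sigma$.

For $n=0$, use $\beta_0$ and $h=0$. By Step 3 and \eqref{eq:gain}, we obtain $\|\eta_{0,e}\|_\infty\le C\epsilon_0\le\lambda_1$.

For $n\ge1$, put $w_e=\pi_{n,e}+\eta_{n-1,e}$. The function $\eta_{n-1,e}$ is bounded by $\lambda_n$ and supported in $\B(a^{1/3}t_{n-1})$. By \eqref{eq:support}, $w_e$ is therefore nonnegative. It is also continuous, supported in $\B(a^{1/6}t_n)$ and at most $\lambda_{n-1}$. Counting masses gives
\begin{equation}\label{eq:wmass}
\int w_e=P_e(U_{n-1})-\tau_{n,e}\ \ge\ \int\pi_{n,e}\ \ge\ \lambda_{n-1}/C.
\end{equation}
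Thus $\beta_e=w_e/\int w_e$ is a probability density bounded by $C$. Apply Lemma \ref{lem:approx} on each cell $A_{n,e}$ with $\beta=\beta_e$ and $h=-\xi_e$, and let $\phi_n$ be the sum of the $k$ resulting functions.

Consider environment $e$. For its own cell $A_{n,e}$, the function \eqref{eq:ideal} is exactly $P_e(A_{n,e})\beta_e$. By \eqref{eq:excess}, \eqref{eq:leak} and \eqref{eq:wmass},
\[
\int w_e-P_e(A_{n,e})=P_e(A_n\setminus A_{n,e})+P_e(U_n)-\tau_{n,e}\in[0,\,2k\epsilon_{n-1}],
\]
so this function is within $C\epsilon_{n-1}$ of $w_e$. For the other cells, the functions \eqref{eq:ideal} add up to at most $CP_e(A_n\setminus A_{n,e})\le C\epsilon_{n-1}$. Hence, by \eqref{eq:gain},
\[
\|\eta_{n,e}\|_\infty=\|w_e-\ell_{n,e}\|_\infty\le C\epsilon_{n-1}\le\lambda_{n+1}.
\]
This completes the induction.

The shells are locally finite and partition $\R^d$ up to a null set. So $\phi=\sum_n\phi_n$ is smooth, and the image of $P_e$ under $\phi+\xi_e$ has density $\sum_n\ell_{n,e}$. By \eqref{eq:debt} this sum equals $\rho_e$, which proves \eqref{eq:goal}.
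\end{proof}

\subsection*{Proof of Theorem \ref{thm:rigid}}

\begin{proof}
An $\alpha$-H\"older image of $\R^j$ has Hausdorff dimension at most $j/\alpha$. It is therefore Lebesgue null in any space of larger dimension. Let $f$ be the mechanism, put $g_e(x)=L_ex-f(x)$, and let $\mu_e$ be the image of $P_e$ under $g_e$. Invariance means that
\begin{equation}\label{eq:cf}
\hat\mu_e(\omega)\exp(-\omega^T\Sigma_e\omega/2)\quad\text{does not depend on }e.
\end{equation}

(i) By \eqref{eq:cf}, $|\hat\mu_{e'}(\omega)|\le\exp\{-\omega^T(\Sigma_e-\Sigma_{e'})\omega/2\}$. This is integrable on the span of the eigenvectors of $\Sigma_e-\Sigma_{e'}$ with positive eigenvalues. The projection of $\mu_{e'}$ onto that span thus has a density, so the span has dimension at most $d/\alpha$.

(ii) After adding a constant to $f$, the error is $N(0,\Sigma)$. By \eqref{eq:cf}, $\Sigma-\Sigma_e$ is positive semidefinite and $\mu_e=N(0,\Sigma-\Sigma_e)$. Let $\U_e$ be the range of $\Sigma-\Sigma_e$. By continuity, the image of $g_e$ lies in $\U_e$, and it has full measure there. Hence $\dim\U_e\le d/\alpha$. Taking differences of the $g_e$ and of the matrices $\Sigma-\Sigma_e$ shows that $\U\subseteq\sum_e\U_e$.

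Let $\mathcal N=\bigcap_e\U_e$ and $n=\dim\mathcal N$. For $v\perp\U_e$ we have $v^Tf(x)=v^TL_ex$. So $v^Tf$ is linear for every $v\in\sum_e\U_e^\perp=\mathcal N^\perp$. The component of $g_e$ in $\mathcal N^\perp$ is therefore a linear map $J_e$, and $\U_e=\operatorname{range}(J_e)\oplus\mathcal N$.

If $n>0$, Fubini's theorem gives a fiber of $J_e$ that the other component of $g_e$ maps onto a set of positive measure in $\mathcal N$. Thus $n\le(d-\rank J_e)/\alpha$, which also holds if $n=0$. With $j=\max_e\rank J_e\le d$, we get
\[
r\le n+kj\le(d-j)/\alpha+kj\le\max(kd,\,d/\alpha).
\]

(iii) If the $L_e$ coincide, so do the $g_e$ and the $\U_e$. Then $r\le\dim\U_1\le d/\alpha$.

Now let $k>m$. If $\U_1=\R^m$, then $r\le m\le d/\alpha$. Otherwise take a unit vector $v\perp\U_1$. Then $v^T(Y-L_1X_S)=v^T\{Y-f(X_S)\}$ has the same variance in all environments. So $v$ is a common zero of the $k-1$ quadratic forms with matrices
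\[
Q_e=\Cov_e(Y-L_1X_S)-\Sigma_1,\qquad e\ge2.
\]
Each $v$ imposes $k-1\ge m$ independent linear conditions on $(Q_2,\dots,Q_k)$, and the unit sphere has dimension $m-1$. The tuples with a common zero therefore form a null set. For fixed $\Psi_1$, the map $\Psi_e\mapsto Q_e$ is the restriction of an affine surjection, and Fubini's theorem concludes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:graph}}

\begin{proof}
For $v\in\R^m$, put $w=(-L_1^Tv,\,v)$. Then
\[
\Psi_ew=\big(V_e(L_e-L_1)^Tv,\ \ \Sigma_ev+L_eV_e(L_e-L_1)^Tv\big).
\]
So $v\perp\U$ if and only if $(\Psi_e-\Psi_1)w=0$ for all $e$.

We have $\Psi_e-\Psi_1=A\Theta_eA^T$, where the columns of $A$ are the total effects of the noises $\delta_I$ on $(X_S,Y)$, and $\Theta_e$ is the diagonal matrix of variance changes. The kernel of this matrix contains $\ker A^T$. Equality holds when $\Theta_e$ is the identity, and hence for almost every $\Theta_e$. In that case $v\perp\U$ if and only if $v^T(Y-L_1X_S)$ is uncorrelated with $\delta_I$ in environment 1. Therefore
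\[
r=\rank\Cov_1(Y,\delta_I\mid X_S)=\rank\Cov_1\{(Y,X_S),(\delta_I,X_S)\}-d.
\]
Up to scaling of columns, the last matrix is the covariance between $Y\cup S$ and $I^*\cup S$ in the enlarged DAG, where $i^*$ carries part of the noise of $i$. By the trek separation theorem of \citet{sullivant}, the generic rank of such a covariance submatrix is the minimum of $|C_1|+|C_2|$ over all t-separating pairs.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:order}}

\begin{proof}
Let $\varepsilon=Y-f(X_S)$. We first show that $\varepsilon$ has all exponential moments. Fix $a>0$ and put $F_n(t)=\min\{\exp(a|t|),n\}$. Since $F_n(t+s)\le\exp(a|s|)F_n(t)$ for all $s$ and $t$,
\[
\exp\{-C(1+|x|)\}\le\frac{\E_e[F_n(\varepsilon)\mid X_S=x]}{F_n\{f(x)\}}\le\exp\{C(1+|x|)\},
\]
with $C$ independent of $n$. As $V_2-V_1$ is positive definite, $p_2(x)\ge2\exp\{2C(1+|x|)\}p_1(x)$ outside some ball $\B$. Thus
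\[
\E_1F_n(\varepsilon)=\E_2F_n(\varepsilon)\ge2\,\E_1[F_n(\varepsilon);\,X_S\notin\B].
\]
It follows that $\E_1F_n(\varepsilon)\le2\,\E_1[\exp(a|\varepsilon|);\,X_S\in\B]$, which is finite because $f$ is bounded on $\B$. Now let $n\to\infty$.

For every $\theta\in\R^m$, the integral $\E_e\exp(\theta^T\varepsilon)=\int\exp\{-\theta^Tf(x)\}G_e(x)\,dx$ is therefore finite and does not depend on $e$. Here
\[
G_e(x)=p_e(x)\,\E_e[\exp(\theta^TY)\mid X_S=x]=\exp\{\theta^T(\Psi_e)_{YY}\theta/2\}\,p_e\{x-(\Psi_e)_{SY}\theta\}.
\]
Completing the square gives
\[
\min_x\log\frac{G_2(x)}{G_1(x)}=\frac12\theta^TK\theta-\frac12\log\frac{\det V_2}{\det V_1}.
\]
If $K$ had a positive eigenvalue, some $\theta$ would give $G_2>G_1$ everywhere, a contradiction.

In the linear latent model, let $(X^\circ,Y^\circ)$ be the response of the system to the added noises alone. Then $\Delta$ is the covariance matrix of $(X_S^\circ,Y^\circ)$, and $Y^\circ=B^TX^\circ$ by \eqref{eq:linear}. The map from the added noises to $X^\circ$ is triangular with unit diagonal, so $X^\circ$ is nondegenerate and $V_2-V_1$ is positive definite. Hence $K=\Cov(B^TX^\circ\mid X_S^\circ)$ is positive semidefinite, and it vanishes only if the rows of $B$ outside $S$ are zero. Conversely, if $S\supseteq\PA$, then \eqref{eq:linear} provides a continuous invariant mechanism.
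\end{proof}

\end{document}
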